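# Square Roots of Cone-Valued Maps and Sharp Semismoothness of Smoothing Functions for Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared smoothing function $\sqrt{x^2+\mu^2e}$ is known to be strongly semismooth. We prove that no sum-of-squares structure is needed for this: the square root of every $C^{3,1}$ map from an open subset of $\mathbb R^n$ into a symmetric cone is strongly semismooth. For the classes $C^{2,\alpha}$ and $C^{3,\alpha}$, $0<\alpha\le1$, the best orders of semismoothness are $\alpha/2$ and $(1+\alpha)/2$. For $(x_1^2+\cdots+x_m^2)^{1/2}$ we give a global quadratic bound on the Newton remainder in the trace norm. Its coefficient depends only on the smallest positive eigenvalue of the function value at the base point. Finally, if the cone is not polyhedral and $m\ge2$, the map $(|x_1|^p+\cdots+|x_m|^p)^{1/p}$ is strongly semismooth for $p=1,2$, has exact order $\min\{p-1,2/p-1\}$ for $1<p<2$, and is not locally Lipschitz for any other $p>0$.

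**Keywords:** smoothing function, Fischer–Burmeister function, symmetric cone, strong semismoothness, quadratic convergence

## 1 Introduction

Newton methods for conic complementarity problems owe their quadratic convergence to the strong semismoothness of the equations they solve [18]. Chen, Sun and Sun [5, Theorem 4.2] established this property for $\sqrt{x^2+\mu^2e}$ on the second order cone (SOC). Their theorem was extended to symmetric matrices in [21] and to Euclidean Jordan algebras in [20]. The Fischer–Burmeister (FB) function $x+y-\sqrt{x^2+y^2}$ was shown to be strongly semismooth for the SOC and real symmetric matrices in [19], and for complex and quaternion matrices in [4]. It is Lipschitz on every Euclidean Jordan algebra [14]. These semismoothness results, like the theory of spectral operators [8], rest on the eigenvalues or singular values of one element built smoothly from the variables. Semialgebraicity of a Lipschitz map gives only an unspecified order [3].

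We improve the theorem of [5] in three ways.

First, we allow any $C^{3,1}$ cone-valued map on an open set under the root, and we find the best order for each class $C^{2,\alpha}$ and $C^{3,\alpha}$ (Theorem 3.2 and Example 3.4). For real symmetric matrices, Lipschitz continuity of such roots is due to Freidlin [11] and Phillips and Sarason [17], following Glaeser [12]. For scalar functions, strong semismoothness can be deduced from the Fefferman–Phong decomposition into squares of $C^{1,1}$ functions [10]. That decomposition fails for matrices [6, 15]. Our proof instead applies Glaeser's inequality after dividing by the squared distance to the base point.

Second, for $(\sum x_i^2)^{1/2}$ we replace the asymptotic estimate $O(\|h\|^2)$ by the bound $48\|h\|^2/\sigma$ in the trace norm, valid for all $h$ (Theorem 4.2). Here $\sigma$ is the smallest positive eigenvalue of the function value at the base point. Neither the dimension nor the number of squares enters.

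Third, we determine the order of semismoothness of $(\sum|x_i|^p)^{1/p}$, the map behind the generalized FB function of [16], for every $p>0$, two or more summands, and every nonpolyhedral symmetric cone (Corollary 4.6).

Section 2 collects the tools, Section 3 treats general square roots, and Section 4 proves the global estimates. Section 5 gives a consequence for Newton's method.

## 2 Preliminary results

We write $\partial F$ for Clarke's generalized Jacobian. A map is $C^{k,\alpha}$ if its $k$th derivative is locally Hölder with exponent $\alpha\in(0,1]$.

**Definition 2.1** *A locally Lipschitz map $F$ is semismooth at $x$ if it is directionally differentiable at $x$ and*
$$\sup_{W\in\partial F(x+h)}\|F(x+h)-F(x)-Wh\|=o(\|h\|).\tag{2.1}$$
*It is semismooth of order $\rho>0$ if the left side is also $O(\|h\|^{1+\rho})$. Order one is called strong semismoothness.*

The set $\partial F(y)h$ does not change if a null set is discarded in the definition of $\partial F$ [7, Proposition 2.6.4]. Hence a bound on the left side of (2.1) that is continuous in $h$ need only be checked for almost every $h$, with $W=F'(x+h)$.

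**Lemma 2.2** *Let $F$ be locally Lipschitz and $\rho>0$. If the left side of (2.1) is $O(\|h\|^{1+\rho})$, then $F$ is directionally differentiable at $x$ and $F(x+h)-F(x)-F'(x;h)=O(\|h\|^{1+\rho})$.*

**Proof.** By the mean value theorem [7, Proposition 2.6.5], the derivative of $s\mapsto F(x+sh)$ lies in $\partial F(x+sh)h$ wherever it exists. So $s\mapsto(F(x+sh)-F(x))/s$ has derivative $O(s^{\rho-1}\|h\|^{1+\rho})$ almost everywhere. Integrate over $(0,1]$. $\square$

Throughout, $V$ is a Euclidean Jordan algebra of rank $r$, with unit $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The algebraic facts below can be found in [9, Chapters II–IV]. The symbol $\preceq$ denotes both the order given by $\mathcal K$ and the semidefinite order of operators. Put $\mathcal L_xy=x\circ y$ and $\mathcal P_x=2\mathcal L_x^2-\mathcal L_{x^2}$.

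Every $x$ has an eigen-decomposition $x=\sum_j\lambda_jc_j$ in a Jordan frame, and a scalar function $f$ acts by $f(x)=\sum_j f(\lambda_j)c_j$. The frame gives the orthogonal Peirce decomposition $V=\bigoplus_{j\le k}V_{jk}$. Here $V_{jj}=\mathbb Rc_j$, and for $j<k$ the projection onto $V_{jk}$ is $4\mathcal L_{c_j}\mathcal L_{c_k}$. If $f$ is $C^1$, so is $x\mapsto f(x)$ [20], and we denote its derivative by $Df(x)$. On $V_{jk}$ the operators $\mathcal L_x$, $\mathcal P_x$ and $Df(x)$ act as the scalars
$$\tfrac12(\lambda_j+\lambda_k),\qquad \lambda_j\lambda_k,\qquad f^{[1]}(\lambda_j,\lambda_k),$$
respectively, where $f^{[1]}$ is the first divided difference. In particular, $\|x\circ y\|\le\|x\|\|y\|$, $\mathcal P_x^2=\mathcal P_{x^2}$, and
$$0\preceq\mathcal L_x,\qquad \mathcal L_{x^2}\preceq2\mathcal L_x^2,\qquad \mathcal P_x\preceq(\operatorname{tr}x)\mathcal L_x,\qquad \|x\|\le\operatorname{tr}x\qquad(x\in\mathcal K).\tag{2.2}$$
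We often use $\langle y,\mathcal L_xy\rangle=\langle x,y^2\rangle$.

For an idempotent $q$, let $V_1(q),V_{1/2}(q),V_0(q)$ be the eigenspaces of $\mathcal L_q$. Then $V_1(q)$ is a subalgebra, $\mathcal P_q$ is the orthogonal projection onto it, $\mathcal P_q\mathcal K\subset\mathcal K$, and
$$V_1(q)\circ V\perp V_0(q),\qquad V_0(q)\circ V\perp V_1(q),\qquad \mathcal P_q\mathcal P_y\mathcal P_q=\mathcal P_{\mathcal P_qy}.\tag{2.3}$$
If $c$ is a primitive idempotent, then $\mathcal P_cy=\langle c,y\rangle c$.

Let $x=\sum_l\lambda_lc_l$ and $\hat x=\sum_j\hat\lambda_j\hat c_j$. The matrix $\pi_{jl}=\langle\hat c_j,c_l\rangle$ is doubly stochastic. Expanding the square gives the standard identity
$$\|f(\hat x)-f(x)\|^2=\sum_{j,l}\pi_{jl}\big(f(\hat\lambda_j)-f(\lambda_l)\big)^2.\tag{2.4}$$

**Lemma 2.3** *Suppose the nonzero eigenvalues of $x$ have modulus at least one. Put $q=\sum_{\lambda_l=0}c_l$, $\hat q=\sum_{|\hat\lambda_j|<1/2}\hat c_j$ and $\tau=\|\hat x-x\|$. Then*
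$$\|\hat q-q\|\le2\tau,\qquad \langle\hat x^2,\hat q\rangle\le\tau^2,\qquad \langle e-q,\hat q\rangle\le\langle|x|,\hat q\rangle\le\langle x^2,\hat q\rangle\le4\tau^2.$$

**Proof.** If exactly one of the conditions $\lambda_l=0$ and $|\hat\lambda_j|<1/2$ holds, then $|\hat\lambda_j-\lambda_l|\ge1/2$. If $|\hat\lambda_j|<1/2$, then $|\hat\lambda_j|\le|\hat\lambda_j-\lambda_l|$ and $|\lambda_l|\le2|\hat\lambda_j-\lambda_l|$. Square these inequalities, sum with the weights $\pi_{jl}$, and use (2.4). Finally, $e-q\preceq|x|\preceq x^2$. $\square$

Write $E_f(\hat x,x)=f(\hat x)-f(x)-Df(\hat x)(\hat x-x)$.

**Lemma 2.4** *If $g(\lambda)=|\lambda|^p$ with $1<p\le2$, then $\|E_g(\hat x,x)\|\le5\|\hat x-x\|^p$.*

**Proof.** Let $\tau=\|\hat x-x\|>0$. First consider a function $f$ whose derivative is $M$-Lipschitz. Let $\ell_{jk}$ be the affine interpolant of $f$ at $\hat\lambda_j,\hat\lambda_k$ (the tangent if these coincide). In the Peirce decomposition of $\hat x$,
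$$(E_f)_{jk}=\sum_l\big(\ell_{jk}(\lambda_l)-f(\lambda_l)\big)(c_l)_{jk},\qquad |\ell_{jk}(\lambda)-f(\lambda)|\le\tfrac M2|\lambda-\hat\lambda_j||\lambda-\hat\lambda_k|.$$
We have $\|(c_l)_{jj}\|=\pi_{jl}$, and for $j<k$,
$$\|(c_l)_{jk}\|^2=4\langle\hat c_j\circ c_l,\hat c_k\circ c_l\rangle=2\langle\hat c_j,(\mathcal P_{c_l}+\mathcal L_{c_l})\hat c_k\rangle=2\pi_{jl}\pi_{kl}.$$
Put $s_j=\sum_l\pi_{jl}(\lambda_l-\hat\lambda_j)^2$. The Cauchy–Schwarz inequality gives
$$\|E_f\|^2\le\tfrac{M^2}4\Big(\sum_js_j^2+2\sum_{j<k}s_js_k\Big)=\tfrac{M^2}{4}\tau^4.$$

Now take $f'(\lambda)=p\lambda\max\{|\lambda|,\tau\}^{p-2}$, so that $M=p\tau^{p-2}$. Since $|g'-f'|\le p\tau^{p-1}$, (2.4) and the formula for the derivative give $\|E_{g-f}\|\le2p\tau^p$. Thus $\|E_g\|\le\frac52p\tau^p$. $\square$

## 3 Strong semismoothness of square roots

We begin with a Jordan-algebraic form of the inequality of [11, 12, 17].

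**Lemma 3.1** *Let $I$ be an interval, let $a:I\to\mathcal K$ be $C^1$, and let $M,\delta_0>0$. Suppose that for all $s\in I$,*
$$\|a'(s)\|\le M\delta_0\quad\text{and}\quad a(s)+\delta a'(s)+M\delta^2e\in\mathcal K\quad(|\delta|\le\delta_0).$$
*Then $\sqrt a$ is Lipschitz on $I$ with constant $3r\sqrt M$.*

**Proof.** The bound on $a'$ extends the inclusion to all real $\delta$. Replacing $a$ by $a+\epsilon e$ and letting $\epsilon\downarrow0$ afterwards, we may assume that $a$ takes interior values. Then $z=\sqrt a$ is $C^1$ and $2z\circ z'=a'$.

Fix $s$ and write $z(s)=\sum\lambda_jc_j$. For $j\le k$ put $\lambda=\max\{\lambda_j,\lambda_k\}$. Let $q=c_j+c_k$ if $j<k$, and $q=c_j$ otherwise. For $y\in\mathcal K\cap V_1(q)$, the quadratic $\langle a,y\rangle+\delta\langle a',y\rangle+M\delta^2\operatorname{tr}y$ is nonnegative, and $\langle a,y\rangle\le\lambda^2\operatorname{tr}y$. Hence $|\langle a',y\rangle|\le2\lambda\sqrt M\operatorname{tr}y$.

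Apply this to the positive and negative parts of $v\in V_{jk}$. As $V_1(q)$ has rank at most two, $\operatorname{tr}|v|\le\sqrt2\|v\|$. Therefore
$$(\lambda_j+\lambda_k)\|z'_{jk}\|=\|a'_{jk}\|\le2\lambda\sqrt{2M}.$$
There are at most $r^2$ Peirce components, so $\|z'\|\le3r\sqrt M$. $\square$

**Theorem 3.2** *Let $U\subset\mathbb R^n$ be open, $A:U\to\mathcal K$ and $0<\alpha\le1$.*

*(a) If $A$ is $C^{1,1}$, then $\sqrt A$ is locally Lipschitz.*

*(b) If $A$ is $C^2$, then $\sqrt A$ is semismooth on $U$.*

*(c) If $A$ is $C^{2,\alpha}$, then $\sqrt A$ is semismooth of order $\alpha/2$ on $U$.*

*(d) If $A$ is $C^{3,\alpha}$, then $\sqrt A$ is semismooth of order $(1+\alpha)/2$ on $U$. In particular, it is strongly semismooth if $A$ is $C^{3,1}$.*

**Proof.** Take a closed ball of radius $2\delta_0$ in $U$. By Taylor's formula, Lemma 3.1 applies with one constant $M$ to all unit-speed segments in the concentric ball of radius $\delta_0$. This proves (a).

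For the other parts we may take the base point to be $0$. We proceed in three steps.

*Step 1: removing the nonzero eigenvalues.* Choose $\beta>0$ smaller than every positive eigenvalue of $A(0)$. Define
$$(f_0(\lambda),f_1(\lambda))=\begin{cases}(\lambda,0),&\lambda<\beta,\\(0,\sqrt\lambda),&\lambda>\beta.\end{cases}$$
Both functions are holomorphic near the eigenvalues of $A(0)$. The formula $f_i(x)=\frac1{2\pi \mathrm i}\oint f_i(\nu)(\nu e-x)^{-1}d\nu$ shows that $x\mapsto f_i(x)$ is real analytic near $A(0)$. Near $0$ we thus have
$$\sqrt A=f_1(A)+\sqrt B,\qquad B=f_0(A).$$
The map $f_1(A)$ is $C^2$, so it is strongly semismooth. The map $B$ is as smooth as $A$, takes values in $\mathcal K$, and satisfies $B(0)=0$. Since $\mathcal K$ is pointed, also $B'(0)=0$. It remains to treat $\sqrt B$, which is locally Lipschitz by (a).

*Step 2: dividing by the squared distance.* Let $B$ be defined near the closed ball of radius $3\delta_0$ about $0$. For a unit vector $d$ put $b(s)=B(sd)$ and $b_2=b''(0)/2$. Put $b_3=b'''(0)/6$ in (d), and $b_3=0$ otherwise. Below, $C$ denotes positive constants independent of $d$, $s$ and $t$. We have
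$$\|b''(s)-2b_2-6b_3s\|\le\omega(|s|)\qquad(|s|\le3\delta_0),\tag{3.1}$$
where $\omega(t)=Ct^\alpha$ in (c) and $\omega(t)=Ct^{1+\alpha}$ in (d). In (b), $\omega$ is a concave modulus of continuity of $B''$, positive for $t>0$. In each case $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega(t)/t^2$ is nonincreasing.

Define
$$a(s)=b(s)/s^2=b_2+b_3s+\eta(s)\quad(s\ne0),\qquad a(0)=b_2,\quad\eta(0)=0.$$
The function $s^2\eta(s)=b(s)-b_2s^2-b_3s^3$ vanishes at $0$ together with its first derivative. So (3.1) yields, for $s\ne0$,
$$\|\eta(s)\|\le\omega(|s|),\qquad\|\eta'(s)\|\le\frac{3\omega(|s|)}{|s|},\qquad\|\eta''(s)\|\le\frac{11\omega(|s|)}{s^2}.$$
In particular, $a$ is continuous and takes values in $\mathcal K$ on both sides of $0$.

Let $0<t\le\delta_0$ and $|\delta|\le\delta_0$. We claim that
$$\|a(t+\delta)-a(t)-\delta a'(t)\|\le22\,\delta^2\,\omega(t)/t^2.\tag{3.2}$$
The left side is unchanged if $a$ is replaced by $\eta$.

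**Case a.** $|\delta|\le t/2$. Between $t$ and $t+\delta$ we have $\|\eta''\|\le11\omega(t/2)/(t/2)^2\le44\omega(t)/t^2$. Taylor's formula gives (3.2).

**Case b.** $|\delta|>t/2$. Now $|t+\delta|\le3|\delta|$ and $t\le3|\delta|$. The left side of (3.2) is at most
$$\omega(3|\delta|)+\omega(t)+3|\delta|\omega(t)/t\le(9+4+6)\,\delta^2\omega(t)/t^2.$$

This proves the claim. Since $\omega(t)/t^2\ge\omega(\delta_0)/\delta_0^2>0$, we also have $\|a'(t)\|\le C\omega(t)/t^2$.

*Step 3: the remainder.* By (3.2) and the monotonicity of $\omega(t)/t^2$, Lemma 3.1 applies on $[t,\delta_0]$ with $M=C\omega(t)/t^2$. Thus $S=\sqrt a$ is Lipschitz on this interval with constant $C\sqrt{\omega(t)}/t$.

For $s\ge0$ we have $\sqrt B(sd)=sS(s)$. Since $S$ is continuous at $0$, the directional derivative of $\sqrt B$ at $0$ along $d$ exists and equals $\sqrt{b_2}$. If $\sqrt B$ is differentiable at $h=td$ with $0<t<\delta_0$, then
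$$\sqrt B(h)-\sqrt B(0)-(\sqrt B)'(h)h=tS(t)-t\big(S(t)+tS'(t)\big)=-t^2S'(t).$$
The norm of this expression is at most $Ct\sqrt{\omega(t)}$. Parts (b), (c) and (d) follow. $\square$

**Corollary 3.3** *The square root of every polynomial map $\mathbb R^n\to\mathcal K$ is strongly semismooth.*

The corollary contains $\sqrt{x^2+\mu^2e}$ and $\sqrt{x^2+y^2+2\mu^2e}$ on every Euclidean Jordan algebra, including the exceptional one. It also applies to Choi's positive semidefinite $3\times3$ quadratic matrix [6]. That matrix is not of the form $X^TX$ with $X$ linear. By scaling at the origin, it is not of this form with $X$ differentiable either, so the singular value argument of [19] does not reach it.

**Example 3.4** Let $n=1$. For $A(\xi)=|\xi|^\gamma e$ with $\gamma>2$, the remainder of $\sqrt A$ at $0$ is $(1-\gamma/2)|h|^{\gamma/2}e$. Taking $\gamma=2+\alpha$ and $\gamma=3+\alpha$ shows that the orders in (c) and (d) cannot be increased. In particular, no class $C^{3,\alpha}$ with $\alpha<1$ guarantees strong semismoothness. The map $A(\xi)=\xi^2(2+\sin\log|\xi|)^2e$, $A(0)=0$, is $C^{1,1}$, but its square root is not directionally differentiable at $0$. So $C^2$ cannot be replaced by $C^{1,1}$ in (b).

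## 4 Global estimates for smoothing functions

For $\mathbf x=(x_1,\dots,x_m)\in V^m$ and $p>0$, let
$$F_p(\mathbf x)=\Big(\sum_{i=1}^m|x_i|^p\Big)^{1/p},\qquad\|\mathbf x\|^2=\sum_{i=1}^m\|x_i\|^2.$$
The squared smoothing function is $F_2(x,\mu e)$, and the generalized FB function is $x+y-F_p(x,y)$.

Through Theorem 4.4 we assume $1<p\le2$ and put
$$g(\lambda)=|\lambda|^p,\qquad\theta=2-2/p\in(0,1],\qquad\kappa=p\,2^{1/p-1}m^{1/p-1/2}\le2\sqrt m.$$

The element $z=F_p(\mathbf x)$ is singular exactly when some primitive idempotent is orthogonal to every $|x_i|^p$. This condition does not depend on $p$. Hence $z$ is invertible exactly on $\Omega=\{\mathbf x:\det\sum x_i^2\ne0\}$, whose complement is the zero set of a nonzero polynomial. On $\Omega$ the map $F_p$ is $C^1$, and
$$Dg(z)F_p'(\mathbf x)\mathbf h=\sum_iDg(x_i)h_i.\tag{4.1}$$

For $p=2$, where $\kappa=\sqrt2$, the next proposition is known; see [1] for matrices and [14] for the Lipschitz continuity of the FB function.

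**Proposition 4.1** *$F_p$ is $\kappa$-Lipschitz on $V^m$. If $\mathbf x\in\Omega$, $u\in V$ and $v=Dg(z)^{-1}u$, then*
$$\langle v,\mathcal L_{z^p}^\theta v\rangle\le2^{-\theta}\|u\|^2,\qquad\sum_i\|Dg(x_i)v\|^2\le\kappa^2\|u\|^2.\tag{4.2}$$

**Proof.** For real $a,b$, the concavity of $s^{p-1}$ and the power mean inequality give
$$|g^{[1]}(a,b)|\le g^{[1]}(|a|,|b|)\le p\Big(\frac{|a|+|b|}2\Big)^{p-1}\le p\Big(\frac{|a|^p+|b|^p}2\Big)^{\theta/2}.$$
For $0<s<1$,
$$\frac{1-s^p}{1-s}=1+s\,\frac{1-s^{p-1}}{1-s}\ge1+(p-1)s\ge(1+s)^{p-1}.$$
Hence
$$g^{[1]}(a,b)\ge(a+b)^{p-1}\ge(a^p+b^p)^{\theta/2}\qquad(a,b>0).\tag{4.3}$$
In terms of operators, these bounds read $Dg(x_i)^2\preceq p^2\mathcal L_{|x_i|^p}^\theta$ and $2^\theta\mathcal L_{z^p}^\theta\preceq Dg(z)^2$. The function $s^\theta$ is operator monotone and operator concave [2, Chapter V], so
$$\sum_i\mathcal L_{|x_i|^p}^\theta\preceq m^{1-\theta}\mathcal L_{z^p}^\theta.$$
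This proves (4.2).

By (4.1), the adjoint of $F_p'(\mathbf x)$ maps $u$ to $(Dg(x_i)v)_i$. Thus $\|F_p'\|\le\kappa$ on $\Omega$. A segment with an endpoint in $\Omega$ has only finitely many points outside $\Omega$. Integration along such segments and continuity finish the proof. $\square$

We now set up the two global estimates. Fix $\mathbf x$ and take $\hat{\mathbf x}=\mathbf x+\mathbf h\in\Omega$; by the remark after Definition 2.1, these points suffice. Put
$$t=\|\mathbf h\|,\qquad z=F_p(\mathbf x),\qquad\hat z=F_p(\hat{\mathbf x}),\qquad R=\hat z-z-F_p'(\hat{\mathbf x})\mathbf h.$$
Euler's identity for the positively homogeneous map $F_p$ gives $R=F_p'(\hat{\mathbf x})\mathbf x-z$. In particular $R=0$ if $\mathbf x=0$.

Suppose that $\mathbf x\ne0$ and that the positive eigenvalues of $z$ are at least one. Apply Lemma 2.3 to $z,\hat z$, with $\tau\le\kappa t$. Let $q,\hat q$ be the resulting idempotents, and write $V_i=V_i(\hat q)$.

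By (4.1),
$$Dg(\hat z)R=\sum_iE_g(\hat x_i,x_i)-E_g(\hat z,z).$$
For $p=2$ this is the identity behind [5, (4.12)]. The operator $Dg(\hat z)$ preserves $V_1$ and $V_1^\perp$, and by (4.3) it is at least $1/2$ on $V_1^\perp$. Therefore
$$\|R-\mathcal P_{\hat q}R\|\le2\sum_i\|E_g(\hat x_i,x_i)\|+2\|E_g(\hat z,z)\|.\tag{4.4}$$

To estimate $\mathcal P_{\hat q}R$, take a unit vector $u\in V_1$. Put $v=Dg(\hat z)^{-1}u\in V_1$ and $y_i=Dg(\hat x_i)v$. Then
$$\langle R,u\rangle=\sum_i\langle y_i,x_i\rangle-\langle z,u\rangle,\qquad\sum_i\|y_i\|^2\le\kappa^2,\qquad|\langle z,u\rangle|\le4\kappa^2t^2.\tag{4.5}$$
The last bound follows from $-\hat q\preceq u\preceq\hat q$ and Lemma 2.3.

**Theorem 4.2** *Let $\mathbf x\ne0$, and let $\sigma$ be the smallest positive eigenvalue of $F_2(\mathbf x)$. For all $\mathbf h\in V^m$ and $W\in\partial F_2(\mathbf x+\mathbf h)$,*
$$\|F_2(\mathbf x+\mathbf h)-F_2(\mathbf x)-W\mathbf h\|\le\frac{48}{\sigma}\|\mathbf h\|^2.$$

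**Proof.** By homogeneity assume $\sigma=1$. Here $E_g(\hat x,x)=-(\hat x-x)^2$, so (4.4) gives $\|R-\mathcal P_{\hat q}R\|\le6t^2$. We show that $|\langle R,u\rangle|\le42t^2$.

Put $\zeta=\hat q-q$ and $\bar v=2v=\mathcal L_{\hat z}^{-1}u$, so that $y_i=\hat x_i\circ\bar v$. Lemma 2.3 and (2.2) give
$$\|\zeta\|\le2\sqrt2\,t,\qquad\langle z^2,\hat q\rangle\le8t^2,\qquad\langle\hat z^2,\hat q\rangle\le2t^2,\qquad\langle\hat z^2,\bar v^2\rangle\le2.\tag{4.6}$$

Write $x_i=d_i+b_i+a_i$ with $d_i\in V_1$, $b_i\in V_{1/2}$ and $a_i\in V_0$. Since $\mathcal L_q^2\preceq\mathcal L_q$, we have $\|x_i\circ q\|^2\le\langle x_i^2,q\rangle\le\langle z^2,q\rangle=0$. Hence
$$x_i\circ\zeta=x_i\circ\hat q=d_i+b_i/2.$$
By (2.3), $d_i=\mathcal P_{\hat q}((d_i+b_i)\circ\zeta)$. Moreover,
$$\sum_i\|d_i+b_i\|^2\le2\sum_i\langle x_i,\mathcal L_{\hat q}x_i\rangle=2\langle z^2,\hat q\rangle\le16t^2.$$
It follows that
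$$\Big(\sum_i\|d_i\|^2\Big)^{1/2}\le8\sqrt2\,t^2.\tag{4.7}$$

Again by (2.3), $y_i\perp V_0$, and so $\langle y_i,x_i\rangle=\langle y_i,2x_i\circ\zeta-d_i\rangle$. Substitute $x_i=\hat x_i-h_i$ and use $2\mathcal L_{\hat x_i}^2=\mathcal L_{\hat x_i^2}+\mathcal P_{\hat x_i}$. Then (4.5) becomes
$$\langle R,u\rangle=\langle\hat z^2\circ\bar v,\zeta\rangle+\sum_i\langle\mathcal P_{\hat x_i}\bar v,\zeta\rangle-2\sum_i\langle y_i,h_i\circ\zeta\rangle-\sum_i\langle y_i,d_i\rangle-\langle z,u\rangle.$$
By (4.5)–(4.7), the last three terms have moduli at most $8t^2$, $16t^2$ and $8t^2$.

For the first term, $\hat z^2\circ\bar v=\mathcal L_{\hat z^2}\mathcal L_{\hat z}^{-1}u$ lies in $V_1$. Its norm is at most $1/2$, because the eigenvalues of $\hat z$ belonging to $\hat q$ are below $1/2$. Also $\mathcal P_{\hat q}\zeta=\mathcal P_{\hat q}(e-q)$ lies in $\mathcal K$ and has trace $\langle e-q,\hat q\rangle\le8t^2$. So the first term has modulus at most $4t^2$.

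For the second term put $s_i=\mathcal P_{\hat q}(\hat x_i^2)\in\mathcal K$. Since $\bar v,\bar v^2\in V_1$, (2.3) and (2.2) give
$$\|\mathcal P_{\hat x_i}\bar v\|^2=\langle\bar v,\mathcal P_{s_i}\bar v\rangle\le(\operatorname{tr}s_i)\langle s_i,\bar v^2\rangle=\langle\hat x_i^2,\hat q\rangle\langle\hat x_i^2,\bar v^2\rangle.$$
The Cauchy–Schwarz inequality and (4.6) yield $\sum_i\|\mathcal P_{\hat x_i}\bar v\|\le2t$. So the second term has modulus at most $4\sqrt2\,t^2$.

Adding the five bounds gives $|\langle R,u\rangle|\le(36+4\sqrt2)t^2\le42t^2$. $\square$

We do not claim that $48$ is optimal. It cannot be replaced by a number below $2$, as one sees from $V=\mathbb R$, $m=1$, $x=\sigma$ and $x+h\uparrow0$.

For the SOC, the trace norm is $\sqrt2$ times the Euclidean norm $\|\cdot\|_2$. Applying the theorem at the points with $\mu+\varepsilon\ne0$, which have full measure, gives a global form of [5, Theorem 4.2].

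**Corollary 4.3** *Let $f(x,\mu)=\sqrt{x^2+\mu^2e}$ on the SOC algebra $\mathbb R^n$, $n\ge2$. Let $(x,\mu)\ne0$, and let $\sigma$ be the smallest positive eigenvalue of $f(x,\mu)$. For all $(h,\varepsilon)$ and $W\in\partial f(x+h,\mu+\varepsilon)$,*
$$\|f(x+h,\mu+\varepsilon)-f(x,\mu)-W(h,\varepsilon)\|_2\le68\,\sigma^{-1}(\|h\|_2^2+\varepsilon^2).$$

**Theorem 4.4** *Let $1<p<2$ and $\rho=\min\{p-1,2/p-1\}$. Let $\mathbf x\ne0$, and let $\sigma$ be the smallest modulus of a nonzero eigenvalue of $x_1,\dots,x_m$ or $F_p(\mathbf x)$. There is a constant $C_m$, depending only on $m$, such that for all $\mathbf h\in V^m$ and $W\in\partial F_p(\mathbf x+\mathbf h)$,*
$$\|F_p(\mathbf x+\mathbf h)-F_p(\mathbf x)-W\mathbf h\|\le C_m\sigma^{-\rho}\|\mathbf h\|^{1+\rho}.$$

**Proof.** Assume $\sigma=1$. Since $\|R\|\le2\kappa t$, we may also assume $t\le1$. All implied constants in this proof depend only on $m$. By (4.4) and Lemma 2.4, $\|R-\mathcal P_{\hat q}R\|=O(t^p)$. In view of (4.5), it suffices to prove $\langle y_i,x_i\rangle=O(t^{2/p})$ for each $i$. Fix $i$ and omit it from the notation.

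Write $\hat x=\sum\mu_jc_j$. Let $\mathcal N$ be the projection $\mathcal P_c$, where $c=\sum_{|\mu_j|<1/2}c_j$. Define $\varphi(\lambda)=|\lambda|^{p/2}$ for $|\lambda|\ge1/2$ and $\varphi(\lambda)=0$ otherwise, and put $w=\varphi(\hat x)^2$. We have
$$x=\mathcal Nx+(I-\mathcal N)\hat x-(I-\mathcal N)h,\qquad Dg(\hat x)(I-\mathcal N)\hat x=pw.$$
Therefore
$$\langle y,x\rangle=\langle y,\mathcal Nx\rangle+p\langle v,w\rangle-\langle(I-\mathcal N)y,h\rangle.\tag{4.8}$$
Splitting $x$ into positive and negative parts gives $\|\mathcal Nx\|\le\langle|x|,c\rangle$. This is at most $4t^2$ by Lemma 2.3 applied to $x,\hat x$. So the first term of (4.8) is $O(t^2)$.

For the other terms put $w_0=\mathcal P_{\hat q}w\in\mathcal K$. We claim that
$$\operatorname{tr}w_0=O(t^2),\qquad\langle v,\mathcal L_{w_0}^\theta v\rangle\le1.\tag{4.9}$$

If $\lambda=0$ or $|\lambda|\ge1$, then $|\varphi(\lambda)-\varphi(\mu)|\le2|\lambda-\mu|$ for every real $\mu$. Thus $\|\varphi(\hat x)-\varphi(x)\|\le2t$ by (2.4). Also $\varphi(x)^2=|x|^p\preceq z^p\preceq z^2$. The triangle inequality for the seminorm $a\mapsto\langle a^2,\hat q\rangle^{1/2}\le\|a\|$ now gives
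$$(\operatorname{tr}w_0)^{1/2}=\langle\varphi(\hat x)^2,\hat q\rangle^{1/2}\le2t+\langle z^2,\hat q\rangle^{1/2}\le2(1+\kappa)t.$$
Next, $w\preceq|\hat x|^p\preceq\hat z^p$, so $w_0\preceq\mathcal P_{\hat q}\hat z^p\preceq\hat z^p$. Operator monotonicity gives $\mathcal L_{w_0}^\theta\preceq\mathcal L_{\hat z^p}^\theta$, and (4.2) at $\hat{\mathbf x}$ completes the proof of (4.9).

Since $v\in V_1$ and $\mathcal L_{w_0}^{\theta/2}w_0^{1/p}=w_0$, we obtain
$$|\langle v,w\rangle|=|\langle\mathcal L_{w_0}^{\theta/2}v,w_0^{1/p}\rangle|\le\|w_0^{1/p}\|\le(\operatorname{tr}w_0)^{1/p}=O(t^{2/p}),$$
where the last inequality uses $2/p\ge1$.

Finally, consider a Peirce space $V_{jk}$ of $\hat x$ outside the range of $\mathcal N$, so that $\mu=\max\{|\mu_j|,|\mu_k|\}\ge1/2$. On this space $Dg(\hat x)^2\le p^2\mu^{2p-2}\le8\mu^p$, while $\mathcal L_w\ge\mu^p/2$. Using $v^2\in V_1$ and (4.9), we get
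$$\|(I-\mathcal N)y\|^2\le16\langle w,v^2\rangle=16\langle v,\mathcal L_{w_0}v\rangle\le16(\operatorname{tr}w_0)^{1-\theta}\langle v,\mathcal L_{w_0}^\theta v\rangle=O(t^{4/p-2}).$$
So the last term of (4.8) is also $O(t^{2/p})$. $\square$

**Example 4.5** Let $\mathcal K$ be nonpolyhedral and $m\ge2$. Then some Peirce space $V_{jk}$ with $j<k$ is nonzero, since otherwise $V\cong\mathbb R^r$. Choose $s\in V_{jk}$ with $\|s\|^2=2$. Then $s^2=c_j+c_k$, and $c_j,c_k,s$ span a subalgebra isomorphic to the real symmetric $2\times2$ matrices.

In this subalgebra, let $c(\vartheta)$ be the projector onto the vector $(\cos\vartheta,\sin\vartheta)$. The matrix $c(0)+c(\vartheta)$ has eigenvalues $1\pm\cos\vartheta$. Set the remaining $m-2$ arguments of $F_p$ to zero. As $\vartheta\to0$,
$$\operatorname{tr}F_p\big(c(0),\vartheta c(0)\big)=1+p^{-1}|\vartheta|^p(1+o(1))\qquad(p>0),\tag{4.10}$$
$$\operatorname{tr}F_p\big(c(0),c(\vartheta)\big)=2^{1/p}+2^{-1/p}|\vartheta|^{2/p}(1+o(1))\qquad(p>1).\tag{4.11}$$

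**Corollary 4.6** *Let $\mathcal K$ be nonpolyhedral and $m\ge2$.*

*(a) For $p=1$ and $p=2$, $F_p$ is strongly semismooth everywhere.*

*(b) For $1<p<2$, $F_p$ is everywhere semismooth of order $\min\{p-1,2/p-1\}$, and there is a point at which it has no higher order.*

*(c) For $0<p<1$ and $p>2$, $F_p$ is not locally Lipschitz on $V^m$.*

**Proof.** Part (a) follows from Corollary 3.3, since $F_1(\mathbf x)=\sum\sqrt{x_i^2}$. Part (c) follows from (4.10) and (4.11).

In (b), the stated order holds by Theorem 4.4 and Lemma 2.2. For sharpness, replace $c(\vartheta)$ by $c(0)+\vartheta c'(0)$ in (4.11). By Proposition 4.1 this changes the left side by $O(\vartheta^2)$, so the expansion persists. Along both resulting lines, $\operatorname{tr}F_p$ has directional derivative zero at $\vartheta=0$. Lemma 2.2 then shows that an order $\rho$ valid at both base points satisfies $1+\rho\le\min\{p,2/p\}$. $\square$

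The order in (b) never exceeds $\sqrt2-1$, and it tends to zero as $p\uparrow2$. On nonpolyhedral cones, therefore, the usual FB function is the only strongly semismooth member of its family with $p>1$.

Example 4.5 also completes a result of Pan, Kum, Lim and Chen [16]. They considered the question whether $\psi_p(x,y)=\frac12\|F_p(x,y)-x-y\|^2$ is smooth on the SOC for all $p>1$, and proved that it is for $p<4$. Along the curve in (4.11),
$$2\psi_p=(2-2^{1/p})^2+2^{-2/p}|\vartheta|^{4/p}(1+o(1))+O(\vartheta^2).$$
Hence, for $p\ge4$, $\psi_p$ fails to be differentiable on every nonpolyhedral symmetric cone.

## 5 A Fischer–Burmeister Newton method

Let $G:V\to V$ be continuously differentiable, and consider the problem
$$x\in\mathcal K,\qquad G(x)\in\mathcal K,\qquad\langle x,G(x)\rangle=0.\tag{5.1}$$
By [13], it is equivalent to $\Phi(x):=x+G(x)-F_2(x,G(x))=0$. Given $x$, choose $W\in\partial F_2(x,G(x))$ and define
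$$Jh=h+G'(x)h-W(h,G'(x)h),\qquad x^+=x-J^{-1}\Phi(x).$$
Theorem 4.2 makes the local argument of Qi and Sun [18] quantitative, with no further dependence on the dimension and without strict complementarity.

**Theorem 5.1** *Let $x^*$ solve (5.1). Let $\sigma$ be the smallest positive eigenvalue of $x^*+G(x^*)$, with $\sigma=\infty$ if there is none. Suppose that, on a ball about $x^*$ containing $x$, $\|G'\|\le L_0$ and $G'$ is $L_1$-Lipschitz. If $J$ is invertible and $\|J^{-1}\|\le\beta$, then*
$$\|x^+-x^*\|\le\beta\Big(\frac{1+\sqrt2}{2}L_1+\frac{48(1+L_0^2)}{\sigma}\Big)\|x-x^*\|^2.$$

**Proof.** Put $h=x-x^*$, $d=G(x)-G(x^*)$ and $b=d-G'(x)h$. Then $\|d\|\le L_0\|h\|$, $\|b\|\le L_1\|h\|^2/2$, and
$$J(x^*-x^+)=\Phi(x)-Jh=b-W(0,b)-\big[F_2(x,G(x))-F_2(x^*,G(x^*))-W(h,d)\big].$$
We have $\|W\|\le\sqrt2$ and $F_2(x^*,G(x^*))=x^*+G(x^*)$. Theorem 4.2 bounds the bracket by $48(\|h\|^2+\|d\|^2)/\sigma$. If $\sigma=\infty$, the bracket vanishes by homogeneity. $\square$
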